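\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hs}{H_{\mathrm{short}}}
\newcommand{\Hl}{H_{\mathrm{long}}}

\title{How Much does Aligned Chain-of-Thought Help:\\ Minimax Rates and a Phase Transition in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Dong and Lei model Chain-of-Thought (CoT) demonstrations as length-$T$ paths of a Markov chain on $k$ states, and bound the number of demonstrations that suffices when all steps share one kernel. We determine the minimax number up to constant factors, for failure probability at most $1/k$ and outside a narrow critical window of horizons. The rate has a phase transition at $k(1-\gamma)^{T/2}=1$, where $\gamma$ is the pseudo-spectral gap. For shorter horizons, dependence between steps costs $\min\{T,1/\gamma\}/\pi_{\min}$ observed transitions, times a logarithmic confidence factor. For longer horizons the cost drops to $\min\{k,\gamma^{-1/2}\}/\pi_{\min}+k/\gamma$. This improves on the term $1/(\gamma\pi_{\min})$ in the known guarantees for learning a Markov chain. The reason is that the model's local-global consistency assumption forces small hitting times. The original count-and-argmax rule attains both rates.
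\end{abstract}

\section{Introduction}

A Chain-of-Thought (CoT) demonstration shows the intermediate states of a computation along with its answer \citep{wei}. When every step applies the same noisy rule, one demonstration contains many examples of that rule. \citet{wdl} make this precise with a Markov chain on $k$ states that runs for $T$ steps. Their main theorem (Theorem 4.2 there) states that counting transitions recovers all answers with probability $1-\delta$ once the number of demonstrations has order
\begin{equation}\label{eq:old}
\Big(\frac{1}{T\pi_{\min}\Delta^2r}+\frac{1}{T\pi_{\min}^2r^2}\Big)\log\frac k\delta,
\qquad r=1-\frac{\chi_0}{T\pi_{\min}\gamma}.
\end{equation}
Here $\Delta$ is the one-step margin, $\pi_{\min}$ the smallest stationary mass, $\gamma$ the pseudo-spectral gap, and $\chi_0^2$ the $\chi^2$-divergence of the input law from stationarity.

This guarantee has no accompanying lower bound, and it is void unless $T>\chi_0/(\pi_{\min}\gamma)$. Its proof also makes little use of the model's distinctive hypothesis, \emph{local-global consistency}: following the most likely step $T$ times leads to the most likely final state. We therefore ask:
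\begin{center}
\emph{How many aligned demonstrations are necessary and sufficient?\\ Does consistency make a task easier to learn than a general Markov chain?}
\end{center}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:sketch} outlines the arguments. Complete proofs are in the appendices. We make three contributions.
\begin{enumerate}
\item \textbf{A guarantee for every chain.} Theorem~\ref{thm:any} bounds the error of the counting rule for any input law and horizon, without mixing or irreducibility.
\item \textbf{A faster rate under the original assumptions.} Theorem~\ref{thm:upper} makes the dependence on $1/\pi_{\min}$ linear and the required horizon logarithmic in $\chi_0/\pi_{\min}$. For horizons beyond about $2\gamma^{-1}\log k$, it also replaces the usual mixing cost $1/(\gamma\pi_{\min})$ by $\min\{k,\gamma^{-1/2}\}/\pi_{\min}+k/\gamma$.
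\item \textbf{Matching lower bounds.} Theorem~\ref{thm:minimax} shows that no decision rule improves either rate, even if it only has to output final answers. The phase transition is thus a property of the problem.
\end{enumerate}

\section{Related Works}

\paragraph{Sample complexity of CoT.}
The model, the decision rule and the assumptions are those of \citet{wdl}. A separate line of work learns a next-token rule from a hypothesis class and measures error on a random prompt \citep{joshi,hmm,li,dmm}. Here the answer must be right for every input, including rare ones, so coverage is central. Exponential loss of information in endpoint observations, which appears in Proposition~\ref{prop:direct}, is also studied by \citet{emadi}.

\paragraph{Learning Markov chains.}
For one trajectory, \citet{wk} estimate the kernel with a mixing cost of order $1/(\gamma\pi_{\min})$, up to logarithms. They prove a lower bound through covering, an idea we reuse. \citet{cdl} express the cost through generalized cover times. For $n$ trajectories, \citet[Theorem 3.1]{ld} require at least
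\[
n\gamma T\gtrsim\frac{\log(k/\delta)+n\log(1+\chi_0^2)}{\pi_{\min}} .
\]
The recent upper bounds of \citet{ggu} contain the same term $1/(T\gamma\pi_{\min})$, with no counterpart in their lower bound. These works estimate the whole kernel and do not assume consistency. For stationary inputs and $\gamma T\gtrsim1$, our short-horizon upper bound has the order that their occupation estimates would give. To our knowledge the long-horizon rate, the threshold and the lower bounds for consistent tasks are new.

\paragraph{Hitting times and concentration.}
\citet{op} prove $t_{\mathrm{hit}}\lesssim\sqrt{t_{\mathrm{rel}}}/\pi_{\min}$ for lazy simple random walk on a graph, with sharpness shown by graphs containing long paths. They note that this fails for general reversible chains. We prove an analogue for consistent chains, which may be nonreversible and arbitrarily weighted. The plan of comparing the size of a level set with its resistance comes from their work and from \citet{af}. Tilting the kernel is a classical route to Markov chain concentration \citep{lezaud,paulin}, and \citet{moulos} proves a Hoeffding inequality in terms of hitting times. Theorem~\ref{thm:any} is a multiplicative bound in this spirit.

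\section{Markovian Modeling}\label{sec:model}

An aligned task consists of a kernel $P$ on at most $k$ (and at least two) states, an input law $\mu$, and a horizon $T\ge1$. The end-to-end kernel is the matrix power $Q=P^T$. The context holds $n$ independent paths $(x_0,\dots,x_T)$ with $x_0\sim\mu$. CoT observes the whole paths, and direct inference observes only the pairs $(x_0,x_T)$.

The \emph{greedy map} is $I(i)=\arg\max_jP_{ij}$, and $I^T$ denotes its $T$-fold composition. Let $N_{ij}$ be the number of transitions $i\to j$ in the context. The \emph{count-and-argmax} rule picks $\hat I(i)\in\arg\max_jN_{ij}$, breaking ties arbitrarily, and answers $\hat I^T$.

\section{Theoretical Analysis}\label{sec:theory}

We use the hypotheses of \eqref{eq:old}, except that we never need $\mu$ to have full support.

\begin{assum}[Margin]\label{a:margin}
$P_{i,I(i)}-P_{ij}\ge\Delta>0$ for all $i$ and $j\ne I(i)$.
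\end{assum}
\begin{assum}[Mixing and coverage]\label{a:mix}
$P$ has a stationary law $\pi$ with $\pi_i\ge\pi_{\min}>0$ for all $i$, its pseudo-spectral gap is at least $\gamma>0$, and $\chi^2(\mu\|\pi)\le\chi_0^2$.
\end{assum}
\begin{assum}[Local-global consistency]\label{a:cons}
For every $i$, the unique maximizer of $j\mapsto Q_{ij}$ is $I^T(i)$.
\end{assum}

For fixed $(k,T,\pi_{\min},\gamma,\Delta,\chi_0)$, let $\mathcal C$ be the class of tasks satisfying all three assumptions. Let $n^\star_{\mathrm{CoT}}$ be the least $n\ge1$ for which some rule, possibly randomized, outputs the map $I^T$ with probability at least $1-\delta$ on every task in $\mathcal C$. Define $n^\star_{\mathrm{dir}}$ in the same way for direct inference. Our lower bounds concern the range
\begin{equation}\label{eq:range}
k\ge256,\qquad \pi_{\min}\le1/k,\qquad \gamma\le1/2,\qquad \Delta\le1/12,\qquad \delta\le1/8 .
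\end{equation}
They use tasks with $\mu=\pi$, and they hold even if the rule is told $\pi$.

\subsection{Direct Inference}

As a baseline, endpoints alone can be exponentially uninformative on $\mathcal C$.

\begin{prop}[Direct inference]\label{prop:direct}
In the range \eqref{eq:range},
$\displaystyle n^\star_{\mathrm{dir}}\ge\frac{\log(k/\delta)}{64\,\pi_{\min}(6\Delta)^{2T}}$.
\end{prop}

\subsection{Chain of Thought}

\paragraph{Arbitrary chains.}
For a state $i$, define
\[
\nu_i=\sum_{t=0}^{T-1}(\mu P^t)_i,\qquad
B_i=\max_{t\le T}\ \max_{x,y}\ \sum_{s=0}^{t-1}\big(P^s(x,i)-P^s(y,i)\big).
\]
Thus $\nu_i$ is the expected number of votes that one demonstration casts in row $i$. The quantity $B_i\le T$ measures how much the starting state can change such an expectation.

\begin{thm}[Counting without mixing]\label{thm:any}
Under Assumption~\ref{a:margin} alone, for all $\mu$, $T$ and $n$,
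\[
\Pr\{\hat I\ne I\}\le\sum_i\sum_{j\ne I(i)}
\exp\left(-\frac{n\,\nu_i}{B_i+4P_{i,I(i)}/(P_{i,I(i)}-P_{ij})^2}\right).
\]
\end{thm}

\paragraph{Consistent chains.}
Let $\psi(b)=b$ for $0\le b\le1$ and $\psi(b)=1+\log b$ for $b>1$. Set
\[
\bar r=1-\frac{2\,\psi\big(\chi_0\sqrt{1/\pi_{\min}-1}\big)}{\gamma T},\qquad
\omega=k(1-\gamma)^{T/2},\qquad
\ell=\min\{k,\gamma^{-1/2}\},
\]
\[
\Hs=\frac{\min\{T,1/\gamma\}}{\pi_{\min}},\qquad
\Hl=\frac{\ell}{\pi_{\min}}+\frac k\gamma .
\]

\begin{thm}[Homogeneous CoT]\label{thm:upper}
Suppose Assumptions~\ref{a:margin}--\ref{a:cons} hold and $\bar r>0$. Count-and-argmax recovers $I$, and hence $\arg\max_jQ_{ij}$ for every $i$, with probability at least $1-\delta$ whenever
\[
n\ge\frac{\log(k^2/\delta)}{T\,\bar r}\left(\frac{4}{\pi_{\min}\Delta^2}+512\,H\right).
\]
One may always take $H=\Hs$. If $\omega<1$ and $\gamma T\ge3$, one may take $H=\Hl/(1-\omega)$.
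\end{thm}

\begin{thm}[Minimax rate and phase transition]\label{thm:minimax}
Fix $\eta\in(0,1/2]$. Assume \eqref{eq:range}, $k\ge32/\eta$, $\bar r\ge1/2$ and $\delta\le1/k$. Then, up to factors depending only on $\eta$,
\[
n^\star_{\mathrm{CoT}}\asymp
\left\lceil\frac{\log(k/\delta)}{T}\Big(\frac{1}{\pi_{\min}\Delta^2}+H\Big)\right\rceil,
\qquad
H=\begin{cases}\Hs&\text{if }\omega\ge1+\eta,\\ \Hl&\text{if }\omega\le1-\eta.\end{cases}
\]
For $1/k<\delta\le1/8$ the same holds, with one exception: in the long-horizon lower bound, the term $\ell/\pi_{\min}$ is multiplied by $\log(k/(\ell\delta))$ in place of $\log(k/\delta)$.
\end{thm}

The critical horizon is about $2\gamma^{-1}\log k$ for small $\gamma$, and the excluded window has length $O(\eta/\gamma)$. For an example, take $\pi_{\min}=\gamma=k^{-2}$, $\Delta=1/12$, $\chi_0=0$ and $\delta=1/k$. Then
\[
n^\star_{\mathrm{CoT}}\asymp k^2\quad\text{at }T=\lceil k^2\log k\rceil,
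\qquad
n^\star_{\mathrm{CoT}}\asymp k\quad\text{at }T=\lceil3k^2\log k\rceil .
\]
Tripling the horizon saves a factor of order $k$. At the longer horizon, both \eqref{eq:old} and the condition of \citet{ld} still ask for order $k^2$ demonstrations.

\begin{remark}[Comparison with \eqref{eq:old}]\normalfont\leavevmode
\begin{enumerate}
\item The second term of \eqref{eq:old} needs a factor $1/\gamma$, which is present in the coverage lemma from which it is derived (Lemma 5.2 there). With an absolute constant, \eqref{eq:old} cannot hold as displayed. For $\pi_{\min}=\delta=1/k$, $\Delta=1/12$, $\chi_0=0$ and $T=1/\gamma=k^3$, it tends to zero, while $n^\star_{\mathrm{CoT}}\asymp k\log k$.
\item We have $\bar r\ge r$, since $\psi(b)\le b$ and $2\sqrt{\pi_{\min}(1-\pi_{\min})}\le1$. So Theorem~\ref{thm:upper} implies the corrected form of \eqref{eq:old}, and it lowers the second term by a factor of order at least $1/(\pi_{\min}r)$.
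\item Every input law has $\chi^2(\mu\|\pi)\le1/\pi_{\min}$. Hence $T\ge4\gamma^{-1}\log(e/\pi_{\min})$ gives $\bar r\ge1/2$ for all inputs. For the worst inputs, $r>0$ requires $T\gtrsim\gamma^{-1}\pi_{\min}^{-3/2}$.
\end{enumerate}
\end{remark}

\section{Proof Sketch}\label{sec:sketch}

To prove Theorem~\ref{thm:any}, we bound an exponential moment of $N_{ij}-N_{i,I(i)}$. The test function is affine in the expected number of remaining visits to $i$. This handles coverage and voting together and loses no factor for the initial law. Since $B_i\le2\pi_it_{\mathrm{hit}}$, where $t_{\mathrm{hit}}$ is the largest expected hitting time, the main task in Theorem~\ref{thm:upper} is to bound $t_{\mathrm{hit}}$.

In general $t_{\mathrm{hit}}$ can have order $1/(\gamma\pi_{\min})$, because a rare set can hold the chain for $1/\gamma$ steps per visit. Two lemmas restrict such traps at long horizons. The first says that every greedy orbit reaches a heavy state.

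\begin{lem}[Greedy cycles are heavy]\label{lem:cycle}
Under Assumptions~\ref{a:margin}--\ref{a:cons}, if $\gamma T\ge3$, then every state on a cycle of $I$ has stationary mass at least $(1-\omega)/k$.
\end{lem}

The second says that a function which grows along a greedy orbit must have large energy. It involves neither the margin nor the gap.

\begin{lem}[Energy along a greedy orbit]\label{lem:energy}
Let $f\ge0$ with $f(i)=0$, let $R>0$, and put $S=\{x:f(x)<R\}$. If $I^t(i)\notin S$ for some $t$, then
\[
\sum_{x,y}\pi_xP_{xy}\big(f(x)-f(y)\big)^2\ge\frac{\pi_{\min}R^2}{16|S|}.
\]
\end{lem}

We take $f$ to be the expected hitting time of $i$, and $R$ to be half of its stationary mean $G$. Mixing gives $G\lesssim1/(\gamma\pi(S))$. If the orbit of $i$ stays in $S$, then Lemma~\ref{lem:cycle} gives $G\lesssim k/(\gamma(1-\omega))$. Otherwise Lemma~\ref{lem:energy} gives $G\lesssim|S|/\pi_{\min}$. Multiplying this by the mixing bound cancels $|S|$ and produces $\gamma^{-1/2}$.

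The lower bounds hide independent bits in three kinds of consistent task: rare states with noisy rows, traps, and long corridors. Light traps are consistent when $\omega\ge1+\eta$, and Lemma~\ref{lem:cycle} forbids them when $\omega\le1-\eta$. This locates the transition.

\section{Conclusion and Discussions}

Count-and-argmax is minimax optimal for aligned CoT on both sides of the threshold, in the range of Theorem~\ref{thm:minimax}. Consistency, introduced to connect local decisions to the final one, also makes long tasks easier to learn.

\paragraph{Future directions.}
We have not determined the rate inside the window $|\omega-1|<\eta$, or when $\bar r<1/2$. For $\delta>1/k$, one term has a gap of at most a factor $O(\log k)$. That gap disappears if $\gamma\ge1/k$, since then $\ell\le\sqrt k$. Our results concern the Markovian model, and we have not tested whether language models show the transition.

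\appendix

\section{Preliminaries and Core Lemmas}

\paragraph{Notation.}
We abbreviate $p=\pi_{\min}$. Inner products and norms are those of $L^2$ of the stationary law, and $\|\cdot\|_0$ is the operator norm on mean-zero functions. We write $\one_i$ for the indicator of $i$, $\tau_S=\min\{t\ge0:x_t\in S\}$, and $t_{\mathrm{hit}}=\max_{x,i}\E_x\tau_i$.

\paragraph{Pseudo-spectral gap.}
The pseudo-spectral gap of \citet{paulin} equals $\max_{s\ge1}(1-\|P^s\|_0^2)/s$. Under Assumption~\ref{a:mix}, fix a maximizer $s$. Then $s\gamma\le1$, and $\lambda=\sqrt{1-s\gamma}$ satisfies
\begin{equation}\label{eq:psg}
\|P^t\|_0\le\lambda^{\lfloor t/s\rfloor},\qquad \frac{s}{1-\lambda}\le\frac2\gamma .
\end{equation}
In particular $P$ is irreducible.

\paragraph{Hitting times.}
We use two standard facts about finite irreducible chains. The mean return time to $i$ is $1/\pi_i$, so $h(x)=\E_x\tau_i$ satisfies
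\begin{equation}\label{eq:poisson}
h-Ph=1-\one_i/\pi_i .
\end{equation}
Also, by \citet[Lemma 10.2]{lp},
\begin{equation}\label{eq:target}
t_{\mathrm{hit}}\le2\max_i\E_\pi\tau_i .
\end{equation}

\begin{lem}[Consequences of the gap]\label{lem:gap}
Under Assumption~\ref{a:mix}:
\begin{enumerate}
\item[(a)] $\nu_i\ge T\pi_i\bar r$ for every $i$;
\item[(b)] $\E_\pi\tau_S\le2/(\gamma\pi(S))$ for every nonempty $S$;
\item[(c)] $\|P^T\|_0\le(1-\gamma)^{T/2}$ if $\gamma T\ge3$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $b=\chi_0\sqrt{1/p-1}$. We have $(\mu P^t)_i-\pi_i=\langle\mu/\pi-1,P^t(\one_i-\pi_i)\rangle$. Cauchy--Schwarz and nonnegativity give
\[
(\mu P^t)_i\ge\pi_i\big(1-\min\{1,b\lambda^{\lfloor t/s\rfloor}\}\big).
\]
By concavity, $\psi(x)-\psi(\lambda x)\ge(1-\lambda)x\psi'(x)=(1-\lambda)\min\{1,x\}$. Telescoping gives $\sum_{j\ge0}\min\{1,b\lambda^j\}\le\psi(b)/(1-\lambda)$. Now sum over $t<T$ and use \eqref{eq:psg}.

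(b) Let $D$ be multiplication by the indicator of $S^c$. If $g=Df$, then $(\E_\pi g)^2\le(1-\pi(S))\|g\|^2$. Hence
\[
\|P^sg\|^2\le\lambda^2\|g\|^2+(1-\lambda^2)(\E_\pi g)^2\le(1-s\gamma\pi(S))\|f\|^2 .
\]
It follows that $\Pr_\pi\{\tau_S>js\}\le\langle1,(P^sD)^j1\rangle\le(1-s\gamma\pi(S))^{j/2}$. Finally use $\E_\pi\tau_S\le s\sum_{j\ge0}\Pr_\pi\{\tau_S>js\}$ and $1-\sqrt{1-x}\ge x/2$.

(c) Note that $T\ge s$, so the claim is trivial if $s\gamma=1$. Otherwise let
\[
\varphi(x)=-\frac{\log(1-x)}{x}=\sum_{j\ge0}\frac{x^j}{j+1},\qquad a=(s-1)\gamma\in[0,1].
\]
Comparing coefficients gives $\varphi'\ge\varphi/2$, so $\varphi(s\gamma)\ge(1+a/2)\varphi(\gamma)$. Since $s\lfloor T/s\rfloor\ge T-s+1$,
\[
-\log\|P^T\|_0^2\ge(\gamma T-a)(1+a/2)\varphi(\gamma)\ge\gamma T\varphi(\gamma)=-T\log(1-\gamma).
\]
The second inequality uses $\gamma T\ge2+a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
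Let $a$ have the least mass on a given cycle. The map $I^T$ permutes that cycle, so $a=I^T(x)$ for some $x$ with $\pi_x\ge\pi_a$. By consistency, $Q_{xa}$ is the largest entry in its row. Lemma~\ref{lem:gap}(c) then gives
\[
\frac1k\le Q_{xa}=\pi_a+\big\langle\one_x/\pi_x,\,P^T(\one_a-\pi_a)\big\rangle
\le\pi_a+\|P^T\|_0\sqrt{\pi_a/\pi_x}\le\pi_a+\frac\omega k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Replace $f$ by $\min\{f,R\}$. This preserves $S$ and does not increase the energy. For each $x$ with $d_x:=f(I(x))-f(x)>0$, define the open interval
\[
J_x=\big(f(x)-d_x,\ f(x)+d_x\big)\subset(-\infty,R).
\]
These intervals cover $[0,R)$. Indeed, given $u\in[0,R)$, take the first point of the orbit of $i$ at which $f>u$. Its predecessor $x$ satisfies $f(x)\le u<f(I(x))$.

Choose a minimal subcover $\{J_x:x\in U\}$. Then $\sum_{x\in U}d_x\ge R/2$. If three intervals share a point, one lies in the union of the other two, so no real number lies in three of the chosen intervals. The counts $c_x=|\{y:f(y)\in J_x\}|\ge1$ therefore satisfy $\sum_{x\in U}c_x\le2|S|$.

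Let $q_x=\sum_{y:f(y)\notin J_x}P_{xy}$. Since $f(I(x))\notin J_x$, we have $q_x\ge P_{x,I(x)}=\max_yP_{xy}$. Hence $1-q_x\le c_xq_x$, and so $q_x\ge1/(2c_x)$. Each $y$ counted in $q_x$ has $|f(y)-f(x)|\ge d_x$. By Cauchy--Schwarz, the energy is at least
\[
p\sum_{x\in U}\frac{d_x^2}{2c_x}\ge\frac{p\,(\sum_{U}d_x)^2}{2\sum_Uc_x}\ge\frac{pR^2}{16|S|}.\qedhere
\]
\end{proof}

\begin{lem}[Hitting times of consistent chains]\label{lem:hit}
Under Assumptions~\ref{a:margin}--\ref{a:cons}, if $\omega<1$ and $\gamma T\ge3$, then
\[
t_{\mathrm{hit}}\le\max\Big\{\frac{256\,\ell}{p},\ \frac{8k}{\gamma(1-\omega)}\Big\}.
\]
\end{lem}

\begin{proof}
Fix $i$. Let $h(x)=\E_x\tau_i$, $G=\E_\pi\tau_i>0$ and $S=\{h<G/2\}$, so that $i\in S$. The strong Markov property at $\tau_S$ gives $G\le\E_\pi\tau_S+G/2$. By Lemma~\ref{lem:gap}(b),
\begin{equation}\label{eq:level}
G\le\frac{4}{\gamma\pi(S)}\le\frac{4}{\gamma p|S|}.
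\end{equation}
If the greedy orbit of $i$ stays in $S$, then $S$ contains a cycle of $I$. Lemma~\ref{lem:cycle} and \eqref{eq:level} give $G\le4k/(\gamma(1-\omega))$.

Otherwise Lemma~\ref{lem:energy} applies with $f=h$ and $R=G/2$. By stationarity, \eqref{eq:poisson} and $h(i)=0$,
\[
\frac{pG^2}{64|S|}\le\sum_{x,y}\pi_xP_{xy}(h(x)-h(y))^2=2\langle h,h-Ph\rangle=2G .
\]
Thus $G\le128|S|/p\le128k/p$. Multiplying the first of these bounds by \eqref{eq:level} gives $G^2\le512/(\gamma p^2)$. So $G\le128\ell/p$. In both cases we conclude with \eqref{eq:target}.
\end{proof}

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem~\ref{thm:any} (Counting without mixing)}

Fix $i$, $a=I(i)$ and $b\ne a$. By a union bound it suffices to bound $\Pr\{N_{ib}\ge N_{ia}\}$ by $e^{-n\kappa\nu_i}$, where
\[
z=\frac{P_{ia}+P_{ib}}{2P_{ia}}\in[\tfrac12,1),\qquad
g=(1-z)(zP_{ia}-P_{ib})=\frac{(P_{ia}-P_{ib})^2}{4P_{ia}},\qquad
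\kappa=\frac{1}{B_i+1/g}.
\]
Let $\tilde P$ agree with $P$, except that $\tilde P_{ia}=zP_{ia}$ and $\tilde P_{ib}=P_{ib}/z$. By Markov's inequality and independence of the paths,
\begin{equation}\label{eq:tilt}
\Pr\{N_{ib}\ge N_{ia}\}\le\E\,z^{N_{ia}-N_{ib}}=(\mu\tilde P^T1)^n .
\end{equation}

\emph{(Test function.)} For $0\le t\le T$, put
\[
u_t(x)=\sum_{j<t}P^j(x,i),\qquad v_t=\min_xu_t(x),\qquad \phi_t=1-\kappa(u_t-v_t).
\]
Then $u_{t+1}=\one_i+Pu_t$, the sequence $v_t$ is nondecreasing, and
\[
\kappa/g=1-\kappa B_i\le\phi_t\le1 .
\]
The strong Markov property at $\tau_i$ gives $u_t(x)\le u_t(i)$ for all $x$. For $t<T$ we therefore have
\[
P_{ib}\big(u_t(a)-u_t(b)\big)\le\sum_xP_{ix}\big(u_t(i)-u_t(x)\big)=1+u_t(i)-u_{t+1}(i)\le1 .
\]
Equivalently, $P_{ib}\phi_t(b)\le P_{ib}\phi_t(a)+\kappa$.

\emph{(One step.)} It follows that
\[
\big((P-\tilde P)\phi_t\big)(i)=\frac{1-z}{z}\big(zP_{ia}\phi_t(a)-P_{ib}\phi_t(b)\big)
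\ge\frac{g\phi_t(a)-(1-z)\kappa}{z}\ge\kappa .
\]
The other rows of $P$ and $\tilde P$ coincide. Using $0<\phi_{t+1}\le1$, we get
\[
\tilde P\phi_t\le P\phi_t-\kappa\one_i=\phi_{t+1}-\kappa(v_{t+1}-v_t)\le e^{-\kappa(v_{t+1}-v_t)}\phi_{t+1}.
\]

\emph{(Iteration.)} Since $\phi_0=1$ and $\tilde P$ has nonnegative entries, $\tilde P^T1\le e^{-\kappa v_T}\phi_T$. Also $\mu\phi_T=1-\kappa(\nu_i-v_T)\le e^{-\kappa(\nu_i-v_T)}$. Hence $\mu\tilde P^T1\le e^{-\kappa\nu_i}$, and \eqref{eq:tilt} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper} (Homogeneous CoT)}

By \eqref{eq:poisson}, $\one_i=\pi_i(1-h+Ph)$. Summing gives $u_t=\pi_i(t-h+P^th)$. Since $0\le h\le t_{\mathrm{hit}}$, we obtain $B_i\le2\pi_it_{\mathrm{hit}}$.

Lemma~\ref{lem:gap}(b) and \eqref{eq:target} give $t_{\mathrm{hit}}\le4/(\gamma p)$. Together with $B_i\le T$, this shows $B_i/\pi_i\le8\Hs$. If $\omega<1$ and $\gamma T\ge3$, Lemma~\ref{lem:hit} shows $B_i/\pi_i\le512\Hl/(1-\omega)$.

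For either choice of $H$, Lemma~\ref{lem:gap}(a) now bounds each summand in Theorem~\ref{thm:any} by
\[
\exp\left(-\frac{nT\bar r}{512H+4/(p\Delta^2)}\right)\le\frac{\delta}{k^2}.
\]
So $\hat I=I$ with probability at least $1-\delta$. On this event, consistency makes every answer correct.\qed

\subsection{Proofs of Theorem~\ref{thm:minimax} and Proposition~\ref{prop:direct} (Lower bounds)}

Assume \eqref{eq:range}. Each family below is indexed by $\theta\in\{\pm1\}^m$, and distinct $\theta$ give distinct answer maps. The law $\mu=\pi$ does not depend on $\theta$. We draw $\theta$ uniformly and consider any rule whose average error is at most $\delta$.

The first tool attaches a hidden sign to a chain while preserving consistency.

\begin{lem}[Signed lift]\label{lem:lift}
Let $A$ be a kernel on a set $V$ with $|V|\le k/2$, stationary law $\alpha\ge2p$, and $\|A\|_0^2\le1-\gamma$. Let $F:V\to V$ be such that, for every $v$,
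\[
A(v,F(v))=\max_wA(v,w)\ge\tfrac13,\qquad A^T(v,F^T(v))=\max_wA^T(v,w).
\]
Let $Z\subset V\setminus F(V)$ and $\theta\in\{\pm1\}^Z$, and put $\theta_v=1$ for $v\notin Z$. With $\rho=6\Delta\le1/2$, define
\[
W(v,w)=\rho\,\theta_vA(v,w)\one\{w=F(v)\},\qquad
P_\theta\big((v,\sigma),(w,\sigma')\big)=\tfrac12\big(A(v,w)+\sigma\sigma'W(v,w)\big)
\]
for $\sigma,\sigma'\in\{\pm1\}$. Then $P_\theta$, started from $\pi(v,\sigma)=\alpha_v/2$, belongs to $\mathcal C$. Its answer map is $(v,\sigma)\mapsto(F^T(v),\sigma\theta_v)$.
\end{lem}

\begin{proof}
Summing over $\sigma$ shows that $\pi$ is stationary. In row $(v,\sigma)$, the entry at $(F(v),\sigma\theta_v)$ is $(1+\rho)A(v,F(v))/2$, and all others are at most $A(v,F(v))/2$. So the margin is at least $\rho/6=\Delta$. No $F$-orbit visits $Z$ after time $0$, so $I^T$ has the stated form.

By induction, $P_\theta^t$ has entries $\frac12(A^t(v,w)+\sigma\sigma'W^t(v,w))$. Row $v$ of $W^T$ has exactly one nonzero entry. It is at $F^T(v)$ and has sign $\theta_v$. This proves consistency.

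Finally, $P_\theta$ maps the orthogonal decomposition $f_0(v)+\sigma f_1(v)$ to $Af_0(v)+\sigma Wf_1(v)$, and $|Wf_1|\le\rho A|f_1|$. Thus $\|P_\theta\|_0^2\le\max\{\|A\|_0^2,1/4\}\le1-\gamma$.
\end{proof}

The second tool is a coupon-collector bound.

\begin{lem}[Unseen bits]\label{lem:coupon}
Let $m\ge2$. Suppose the context can be generated in two stages. First, independently of $\theta$, draw an integer $M$ and then $M$ independent uniform labels in $\{1,\dots,m\}$. Second, draw the context from a conditional law that depends on $\theta$ only through the coordinates with those labels. If $\E M\le nmq$, then $n\ge\log(m/\delta)/(16q)$.
\end{lem}

\begin{proof}
Let $Y$ be the number of labels never drawn. With probability at least $1/2$ we have $M\le2nmq$, and then
\[
\E[Y\mid M]=m(1-1/m)^M\ge me^{-4nq}=:x .
\]
Since $1-2/m\le(1-1/m)^2$, we have $\E[Y^2\mid M]\le\E[Y\mid M]+\E[Y\mid M]^2$. For such $M$, the second moment method gives $\Pr\{Y\ge1\mid M\}\ge x/(1+x)$.

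When a label is missing, the rule errs with probability at least $1/2$. So $\delta\ge x/(4(1+x))$. As $\delta\le1/8$, this forces $x\le8\delta$. Finally $m/\delta\ge16$, so $4nq\ge\log(m/(8\delta))\ge\frac14\log(m/\delta)$.
\end{proof}

\paragraph{Family 1: noisy rows.}
Let $V=\{o\}\cup Z$ with $|Z|=m=\lfloor k/4\rfloor$. Put $\alpha_z=2p$ for $z\in Z$, so that $\alpha_o\ge1/2$. Let every row of $A$ equal $\alpha$, and let $F\equiv o$. Lemma~\ref{lem:lift} applies for every $T$.

Condition on the observed $V$-coordinates, whose law does not depend on $\theta$. The initial signs are uniform, and the products of consecutive observed signs are independent of them and of each other. Only the products on observed pairs $(z,o)$ with $z\in Z$ depend on $\theta$. Such a product has mean $\varepsilon\theta_z$, and the number $M_z$ of these pairs has mean at most $\bar M$, where
\[
\varepsilon=\rho,\ \ \bar M=2pnT\quad\text{for CoT},\qquad
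\varepsilon=\rho^T\alpha_o^{T-1}\le\rho^T,\ \ \bar M=2pn\quad\text{for direct inference}.
\]
The two laws of the $M_z$ products have Bhattacharyya coefficient $(1-\varepsilon^2)^{M_z/2}$. By Le Cam's inequality $\sum\min\{a,b\}\ge\frac12(\sum\sqrt{ab})^2$, the Bayes error for $\theta_z$ is
\[
e_z\ge\tfrac14(1-\varepsilon^2)^{M_z}\ge\tfrac14e^{-2\varepsilon^2M_z}.
\]
The posterior is a product, so the conditional probability of success is at most $\prod_z(1-e_z)$.

With probability at least $1/2$, the average of the $M_z$ is at most $2\bar M$. Jensen's inequality then gives $\sum_ze_z\ge x:=\frac m4e^{-4\varepsilon^2\bar M}$. Hence $\delta\ge(1-e^{-x})/2\ge x/(2(1+x))$, which forces $x\le4\delta$. Since $m\ge k/8$ and $k\ge256$,
\[
4\varepsilon^2\bar M\ge\log\frac{k}{128\,\delta}\ge\frac18\log\frac k\delta .
\]
For direct inference this is Proposition~\ref{prop:direct}. For CoT it gives
\begin{equation}\label{eq:lb1}
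nT\gtrsim\frac{\log(k/\delta)}{p\Delta^2}.
\end{equation}

\paragraph{Family 2: traps.}
We use parameters $m\ge2$, $w>0$ and $\xi\in(0,1/4]$, chosen below. Group $c\in\{1,\dots,m\}$ has two hubs $(o_c,\pm1)$ of mass $(1-\xi)w$ each, and two satellites $(z_c,\pm1)$ of mass $\xi w$ each. Any remaining mass is shared equally by extra states. This defines $\pi$.

Partition the states into cells, namely the pairs $\{(z_c,\sigma),(o_c,\sigma\theta_c)\}$ and one singleton for each extra state. The \emph{head} of a cell is its hub or its only state. Let $K_\theta(x,\cdot)$ be $\pi$ conditioned on the cell of $x$, and let $\Pi$ have all rows equal to $\pi$. With $\beta=\sqrt{1-\gamma}$, set
\[
P_\theta=\beta K_\theta+(1-\beta)\Pi,\qquad\text{so that}\qquad P_\theta^t=\beta^tK_\theta+(1-\beta^t)\Pi\quad(t\ge1).
\]
Since $K_\theta$ is a conditional expectation in $L^2(\pi)$, the law $\pi$ is stationary and $\|P_\theta\|_0^2\le1-\gamma$.

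Let $\zeta$ be the largest mass of a state minus the smallest mass of a head. In row $x$ of $P_\theta^t$, the head of the cell of $x$ exceeds every other entry by at least
\begin{equation}\label{eq:trapgap}
\min\{\beta^t(1-2\xi),\ \beta^t(1-\xi)-\zeta\}.
\end{equation}
The margin and consistency assumptions hold if \eqref{eq:trapgap} is at least $\Delta$ at $t=1$ and positive at $t=T$. The answers at the satellites then determine $\theta$.

A path can be generated by drawing afresh from $\pi$ at time $0$, and again with probability $1-\beta\le\gamma$ at each step. Between fresh draws it stays in its cell. A fresh draw lands in some group with probability $2mw$, and the label of that group is uniform. Lemma~\ref{lem:coupon} applies with $q=2w(1+\gamma T)$ and yields
\begin{equation}\label{eq:trap}
nT\ge\frac{\min\{T,1/\gamma\}}{64\,w}\log\frac m\delta .
\end{equation}

\emph{(Equal traps, any horizon.)} Take $m=\lfloor k/8\rfloor$, $\xi=1/4$ and $w=1/(2m)$, with no extra states. All masses are at least $1/(8m)\ge p$. Also $\zeta=0$, so \eqref{eq:trapgap} equals $\beta^t/2$, and $\beta/2\ge\Delta$. The tasks lie in $\mathcal C$, and \eqref{eq:trap} gives
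\begin{equation}\label{eq:lb2}
nT\gtrsim k\min\{T,1/\gamma\}\log(k/\delta).
\end{equation}

\emph{(Light traps, $\omega\ge1+\eta$.)} Take $\xi=\eta/4$, and suppose first that $p\le\xi/k$. Let $m=\lfloor\xi k/4\rfloor\ge2$ and $w=p/\xi\le1/k$, with $k-4m$ extra states. Each extra state has mass
\[
\frac{1-2mw}{k-4m}\in\Big[\frac1k,\ \frac1{(1-\xi)k}\Big].
\]
So all masses are at least $p$, and $\zeta\le1/((1-\xi)k)$. At $t=1$, \eqref{eq:trapgap} exceeds $1/2$. At $t=T$ it is positive, because $\beta^T=\omega/k$ and
\[
\omega(1-\xi)^2\ge(1+\eta)(1-\eta/2)>1 .
\]
The tasks lie in $\mathcal C$, and \eqref{eq:trap} gives
\begin{equation}\label{eq:lb3}
nT\gtrsim_\eta\Hs\log(k/\delta).
\end{equation}
If instead $p>\xi/k$, then \eqref{eq:lb3} follows from \eqref{eq:lb2}.

\paragraph{Family 3: corridors.}
Assume $\gamma T\ge1$. We show that
\begin{equation}\label{eq:lb4}
nT\gtrsim\frac\ell p\log\frac{k}{\ell\delta}.
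\end{equation}
For $\ell<60$ this follows from \eqref{eq:lb1}. Otherwise put $L=\lfloor\ell/30\rfloor\ge2$ and $m=\lfloor k/(15L)\rfloor\ge\max\{2,k/\ell\}$. Note that $900L^2\le1/\gamma\le T$.

Attach $m$ paths of $L$ vertices each to a root $o$, so that $|V|=1+mL\le k/2$. Give weight $p$ to every edge, and add a loop of weight $p$, counted once, at every non-root vertex. The weighted degree $\alpha_v$ is then $2p$ at the tips and $3p$ at the other non-root vertices. These degrees sum to at most $3mLp\le1/5$. Add a loop at $o$ so that all degrees sum to $1$.

Let $A$ be the weighted random walk, which is reversible with stationary law $\alpha$. Let $F$ move one step toward $o$, with $F(o)=o$, and let $Z$ be the set of tips. We check the hypotheses of Lemma~\ref{lem:lift}.

\emph{(One step.)} Each non-root row is uniform on two or three states, one of which is $F(v)$. For every $t$, stationarity gives $\alpha_o(1-A^t(o,o))\le1-\alpha_o\le1/5$. Hence $A^t(o,o)\ge3/4$.

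\emph{(Gap.)} For mean-zero $f$, Cauchy--Schwarz along each path gives
\[
\|f\|^2\le\sum_v\alpha_v(f(v)-f(o))^2\le3L^2\sum_{\text{edges }\{v,w\}}p\,(f(v)-f(w))^2=3L^2\langle f,f-Af\rangle .
\]
All diagonal entries of $A$ are at least $1/3$, so all its eigenvalues are at least $-1/3$. Thus $\|A\|_0\le1-1/(3L^2)\le1-\gamma$.

\emph{($T$ steps.)} The mean time to go from a non-root vertex $v$ to $F(v)$ equals the mass of $v$ and its descendants divided by $p$. This is at most $3L$. So $\E_v\tau_o\le3L^2\le T/300$, and $A^T(v,o)\ge\frac{299}{300}\cdot\frac34>\frac12$. Also $F^T\equiv o$, since $T\ge L$.

The lifted tasks therefore lie in $\mathcal C$. To generate a path, first draw its distance from $o$ at all times. Then give each maximal run away from $o$ an independent uniform corridor label. Finally draw the signs, whose law depends on $\theta$ only through the tips visited.

Let $M$ count the runs in the context that reach a tip. A run is in progress at time $0$ with probability at most $3mLp$. A new run begins at each step with probability $mp$, and by gambler's ruin it reaches the tip with probability at most $1/L$. Therefore
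\[
\E M\le n(3mLp+Tmp/L)\le2nmTp/L .
\]
Lemma~\ref{lem:coupon} gives $nT\ge L\log(m/\delta)/(32p)$, which proves \eqref{eq:lb4}.

\paragraph{Completing the proof of Theorem~\ref{thm:minimax}.}
If $\omega\ge1+\eta$, the bounds \eqref{eq:lb1}, \eqref{eq:lb3} and $n\ge1$ match Theorem~\ref{thm:upper} with $H=\Hs$.

Suppose $\omega\le1-\eta$. Since $1-\gamma\ge4^{-\gamma}$ for $\gamma\le1/2$, we have $1>\omega\ge k2^{-\gamma T}$, and so $\gamma T>8$. Theorem~\ref{thm:upper} therefore applies with $H\le\Hl/\eta$. The lower bounds \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb4} supply its three terms, the last with the factor $\log(k/(\ell\delta))$. If $\delta\le1/k$, then
\[
\log\frac{k}{\ell\delta}\ge\log\frac1\delta\ge\frac12\log\frac k\delta,
\]
and the upper and lower bounds match.\qed

\end{document}
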